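# Optimal Learning of Nonlinear Couplings from One Trajectory of a Network with Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of agents that interact through an unknown coupling function and are driven by bounded noise. Amini, Sun and Motee showed that, under a coercivity hypothesis, a Lipschitz coupling can be learned from one trajectory of length $T$ with error $O((\log T/T)^{1/4})$. We prove that coercivity holds automatically, on every connected weighted graph, when the noise has connected support. We then establish an oracle inequality for an estimator that uses the boundary of this support. For uniform noise, the minimax error over Lipschitz couplings is of exact order $T^{-1/2}$, which is also faster than the classical nonparametric rate $T^{-1/3}$. For smoothness $s$ and noise with boundary exponent $\alpha\in(0,2)$, the optimal exponent is $\min\{s/(\alpha s+1),1/2\}$.

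## I. Introduction

Flocks, vehicle platoons and opinion networks are often modeled by a single function that converts the distance between two neighbors into a force. Recovering this function is an indirect problem, since only the sum of the forces on each agent is observed. When the experiment can be run only once, the samples are also dependent, and their distribution is determined by the unknown function.

Least-squares learning of couplings from many independent trajectories was developed in [2], [3]. For $M$ independent samples and smoothness $s$, the minimax rate $M^{-s/(2s+1)}$ was established in [4], where the lower bound uses a Kullback–Leibler condition that excludes bounded noise. These results rest on a coercivity condition, which was verified for certain exchangeable laws and gradient diffusions with all-to-all interaction [4]–[6]. General least-squares bounds for a single trajectory appear in [7]–[9].

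Our starting point is the paper of Amini, Sun and Motee [1], which treats weighted graphs, bounded noise and one trajectory. Its main result [1, Theorem 3] is an oracle inequality for least squares over a compact, convex and coercive hypothesis space. For Lipschitz couplings it gives the rate $(\log T/T)^{1/4}$ [1, Theorem 4]. The experiments in [1] use uniform noise.

The boundary of the noise support is known to be informative in other problems. It underlies set-membership identification [10], whose finite-sample theory for parametric systems is developed in [11]–[13]. When a regression function is observed directly, the exponent $s/(\alpha s+1)$ is known for equispaced design [14]; see [15], [16] for related estimators. In our problem the function is observed only through sums over edges. Moreover, the unknown distribution of distances can vanish faster than any power at the end of its support, and we show that this changes the optimal exponent.

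We make three contributions.

1. Coercivity holds for all measurable functions if the noise support is connected (Theorem 1), and it can fail otherwise (Example 2). This removes the coercivity and convexity hypotheses, as well as the factor $\log T$, from the bound of [1] (Theorem 2).
2. Our main result is a sharper oracle inequality for an estimator that penalizes only residuals outside the noise support (Theorem 3). It yields the exponent $\min\{s/(\alpha s+1),1/2\}$ (Theorem 4).
3. No estimator has a better exponent (Theorem 5). For Lipschitz couplings and uniform noise, the upper and lower bounds are both of order $T^{-1/2}$, with no logarithmic gap.

Several ingredients have precedents. For $\alpha=1$, our loss is a version of Vapnik's insensitive loss. Summing covering bounds over error levels is used in noiseless online learning [17], [18]. The proof of Theorem 1 is in the spirit of self-correction [19]. The moment bound in Lemma 1 is Khas'minskii's argument, and the lower bounds use the reductions of Assouad and Le Cam [20].

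*Mathematical Notations:* We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm. The consensus subspace is $\Delta=\{[u;\dots;u]:u\in\mathbb R^d\}$, and $\Pi$ is the orthogonal projection onto $\Delta^\perp$. An inequality between measures is understood to hold on all Borel sets.

## II. Problem Statement

Consider $n\ge2$ agents in $\mathbb R^d$ on a known connected undirected graph, with weights $k_{ij}=k_{ji}\ge0$ and $N_e$ edges. As in [1], the state $x_t=[x_t^1;\dots;x_t^n]$ obeys

$$x_{t+1}=x_t+hF_\phi(x_t)+hw_t,\qquad (F_\psi(x))_i=\sum_{j}k_{ij}\,\psi(\|x^j-x^i\|)(x^j-x^i).\tag{1}$$

We observe $x_0,\dots,x_T$, and hence the velocities

$$v_t=(x_{t+1}-x_t)/h=F_\phi(x_t)+w_t,\qquad 0\le t<T.$$

The estimator of [1] minimizes, over a hypothesis space $\mathcal H$,

$$\mathcal E_T(\psi)=\frac1T\sum_{t<T}\|v_t-F_\psi(x_t)\|^2.$$

Let $\mathcal W\subset\mathbb R^{nd}$ be the support of $w_t$, and let $\alpha$ be the exponent in Assumption 3 below. Our estimator $\hat\phi_T$ is any measurable minimizer over $\mathcal H$ of

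$$\mathcal J_T(\psi)=\frac1T\sum_{t<T}D_t(\psi)^{2-\alpha},\qquad D_t(\psi)=\operatorname{dist}\big(v_t-F_\psi(x_t),\mathcal W\big).\tag{2}$$

Note that $\mathcal J_T(\phi)=0$. The *problem* is to bound the error of $\hat\phi_T$ for a fixed network and to decide whether any estimator can do better.

## III. Properties of the Dynamical Network

**Assumption 1.** The vectors $w_t^i$ are i.i.d., centered and independent of $x_0$. They have a lower semicontinuous density $\mathfrak g$ with $\mathfrak g(0)>0$, and their support $W$ is compact and connected.

Thus $\mathcal W=W^n$. We set $\omega=\max_{w\in\mathcal W}\|w\|$. Apart from connectedness, these are the noise conditions used in the ergodicity argument of [1].

**Assumption 2.** The function $\phi$ is continuous on $[0,R]$ and $\|\phi\|_\infty\le S$. For some $\zeta\in(0,1)$ with $R\ge2h\omega/(1-\zeta)$,

$$\|x+hF_\phi(x)\|\le\zeta\|x\|\quad\text{on}\quad\mathcal X=\{x\in\Delta^\perp:\|x\|\le R/2\},$$

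and $\Pi x_0\in\mathcal X$ almost surely.

This is the contraction hypothesis of [1], stated on a ball. Let $L$ be the graph Laplacian acting on $\mathbb R^{nd}$, with extreme nonzero eigenvalues $\lambda_2$ and $\lambda_{\max}$. A suitable $\zeta$ exists, for instance, if $\phi_-\le\phi\le\phi_+$ on $[0,R]$ with $h\phi_+\lambda_{\max}<1$ and $R\phi_-\lambda_2\ge2\omega$.

Since $F_\psi(x)=F_\psi(\Pi x)\in\Delta^\perp$, the process $\Pi x_t$ is a Markov chain, and it stays in $\mathcal X$. The length $r^e(x)=\|x^j-x^i\|$ of every edge $e=\{i,j\}$ therefore stays below $R$. With $\Lambda=2\sum_e k_e$ and $\Gamma=\Lambda R$, we have

$$\|F_\psi(x)\|\le\Lambda\max_e r^e|\psi(r^e)|\le\Gamma\|\psi\|_\infty,\qquad x\in\mathcal X.\tag{3}$$

The next assumption is needed only for Theorems 3–5. In it, $\mathfrak g_n$ denotes the density of $w_t$.

**Assumption 3.** There are $\alpha\in(0,2)$ and $\kappa\in(0,1]$ such that, for all $u\in\mathbb R^{nd}$,

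$$\mathbb P\{\operatorname{dist}(w_t+u,\mathcal W)\ge\kappa\|u\|\}\ge\kappa\min\{1,\|u\|^\alpha\},\tag{4}$$

$$\int\Big(\sqrt{\mathfrak g_n(w+u)}-\sqrt{\mathfrak g_n(w)}\Big)^2dw\le\|u\|^\alpha/\kappa.\tag{5}$$

Restricting the integral in (5) to the set where $w+u\notin\mathcal W$ gives

$$\mathbb P\{w_t+u\notin\mathcal W\}\le\|u\|^\alpha/\kappa.\tag{6}$$

**Example 1.** Uniform noise on a convex body with centroid zero satisfies Assumptions 1 and 3 with $\alpha=1$. For any $\alpha\in(0,2)$, they also hold for independent coordinates with density proportional to $(\omega_0^2-y^2)^{\alpha-1}$ on $(-\omega_0,\omega_0)$. Both claims are verified in Appendix B.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the weighted graph, the noise law, $d,h,\zeta,R,S$, a modulus of continuity of $\phi$, and $s$ where it appears. They do not depend on $T$, $\mathcal H$, the initial law, or the parameters $\epsilon,\delta$ below. In particular, they are uniform over $\phi$ in a Hölder ball.

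## IV. Geometric Ergodicity and Coercivity of the Network

We need a uniform version of [1, Theorem 1]. Let $P$ be the transition kernel of $\Pi x_t$.

**Proposition 1.** Under Assumptions 1 and 2, there are $N_0\ge1$, $\beta\in(0,1)$ and a uniform distribution $\nu$ on a ball of $\Delta^\perp$ centered at zero, none depending on $\phi$, such that $P^{N_0}(x,\cdot)\ge\beta\nu$ for all $x\in\mathcal X$. Consequently, there is a unique invariant law $\pi$, it satisfies $\pi\ge\beta\nu$, and

$$\sup_{x\in\mathcal X}\sup_A|P^t(x,A)-\pi(A)|\le(1-\beta)^{\lfloor t/N_0\rfloor}.\tag{7}$$

Let $\rho$ be the law of the length of a uniformly chosen edge when $x\sim\pi$. We measure errors in the $L^{2,*}_\rho$ norm of [1],

$$\|\psi\|_\rho^2=\int_0^R|r\psi(r)|^2\rho(dr).$$

**Theorem 1.** Under Assumptions 1 and 2, every Borel function $\psi$ and every $\lambda>0$ satisfy

$$\rho\{r:r|\psi(r)|>\lambda\}\le C\,\pi\{x:\|F_\psi(x)\|>\lambda/C\}.\tag{8}$$

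In particular,

$$c\|\psi\|_\rho^2\le\mathbb E_\pi\|F_\psi(x)\|^2\le C\|\psi\|_\rho^2.\tag{9}$$

Thus all hypothesis spaces are coercive, with a common constant. The next example shows that connectedness of $W$ cannot be dropped.

**Example 2.** Take the triangle with unit weights and $d=h=1$. For small $\theta>0$, let the noise be uniform on the $\theta^2$-neighborhood of $\{-1,0,1\}$. Let $\phi=\frac13+\theta\chi$, where $\chi(r)=(r-1)/2$. Then $x+F_\phi(x)=\theta F_\chi(x)$ on $\Delta^\perp$, so Assumption 2 holds with $R=8$ and $\zeta=1/2$.

A stationary state has the form $\Pi l+\theta m+O(\theta^2)$, where $m=F_\chi(l')$ and $l,l'\in\{-1,0,1\}^3$. The vector $m$ is a permutation of $0$, $\pm(1,1,-2)$ or $(1,0,-1)$, and the last case has positive probability.

For integers $|a|\le2$ and $|b|\le3$, and for $|z-a-\theta b|<\theta/3$, let $\psi(|z|)z$ be the residue of $b$ modulo 3 in $\{-1,0,1\}$. This prescription is odd in $z$, so it defines $\psi$ on these sets; put $\psi=0$ elsewhere. In the last case for $m$, each agent receives the forces $1$ and $-1$. In the other cases all forces vanish. Hence $F_\psi=0$ almost surely under $\pi$, although $\|\psi\|_\rho>0$.

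## V. Convergence of Learning

Let $\mathcal H$ be a set of Borel functions on $[0,R]$ that is bounded by $S$ and compact in the supremum norm. It need not be convex or contain $\phi$. Let $\mathcal N(\lambda)$ be the smallest cardinality of a $\lambda$-net contained in $\mathcal H$.

### A. Error Convergence

**Lemma 1.** Suppose that Assumptions 1 and 2 hold. For measurable $f:\mathcal X\times\mathcal W\to[0,1]$, put $\Sigma_T=\sum_{t<T}f(\Pi x_t,w_t)$. Let $\bar f$ be the mean of $f$ when $x\sim\pi$ and the noise is independent of $x$. For $y\ge0$, each of the inequalities

$$T\bar f\le6\Sigma_T+C(y+1),\qquad \Sigma_T\le3T\bar f+C(y+1)$$

holds with probability at least $1-e^{-y}$.

Together with Theorem 1, this already strengthens the result of [1] for its own estimator.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, and let $\epsilon\in(0,S]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every minimizer $\tilde\phi_T$ of $\mathcal E_T$ over $\mathcal H$ satisfies

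$$\|\tilde\phi_T-\phi\|_\rho^2\le C\left(\inf_{\psi\in\mathcal H}\|\psi-\phi\|_\rho^2+\epsilon+\frac{\log\mathcal N(\epsilon)+\log(2/\delta)}T\right).$$

If $\mathcal E_T$ is instead minimized over a smallest $\epsilon$-net, the additive term $\epsilon$ can be replaced by $\epsilon^2$.

For Lipschitz couplings, the second statement gives the classical rate $T^{-1/3}$. The estimator (2) goes beyond it.

### B. Convergence of the Empirical Estimator

**Theorem 3.** Suppose that Assumptions 1–3 hold, and let $\epsilon\in(0,S]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every minimizer of $\mathcal J_T$ over $\mathcal H$ satisfies

$$\|\hat\phi_T-\phi\|_\rho^2\le C\left(\inf_{\psi\in\mathcal H}\|\psi-\phi\|_\rho^2+\epsilon^2+\frac1T\int_\epsilon^{2S}\lambda^{1-\alpha}\log\mathcal N(\lambda)\,d\lambda+\frac{\log(2/\delta)}T\right).\tag{10}$$

The integral is at most $C\log\mathcal N(\epsilon)$. It is much smaller for Hölder classes, because the entropy at scale $\lambda$ is discounted by $\lambda^{2-\alpha}$.

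For $s>0$ and $m=\lceil s\rceil-1$, let $\mathcal K^s$ consist of the functions on $[0,R]$ with

$$\sum_{j=0}^m\|\psi^{(j)}\|_\infty+\sup_{r\ne r'}\frac{|\psi^{(m)}(r)-\psi^{(m)}(r')|}{|r-r'|^{s-m}}\le S.$$

Then $\mathcal K^1$ is the bounded Lipschitz class of [1]. Put $p=s/(\alpha s+1)$.

**Theorem 4.** Suppose that Assumptions 1–3 hold and $\phi\in\mathcal H=\mathcal K^s$. If $p\ne1/2$ or $s\le1$, then

$$\big(\mathbb E\|\hat\phi_T-\phi\|_\rho^2\big)^{1/2}\le C\,T^{-\min\{p,1/2\}}.$$

If $p=1/2$ and $s>1$, the bound holds with an additional factor $\sqrt{\log(2T)}$.

Lipschitz couplings with uniform noise have $p=1/2$, where the integral in (10) diverges logarithmically as $\epsilon\to0$. We remove the logarithm by a separate argument, which weights the union bound by the stationary mass of each interval of distances.

### C. Optimality

Define the minimax risk

$$\mathcal R_T=\inf_{\tilde\phi}\ \sup\ \mathbb E\|\tilde\phi-\phi\|_\rho.$$

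The infimum is over all estimators, which may use the noise law. The supremum is over all $\phi\in\mathcal K^s$ and initial laws that satisfy Assumption 2 with the given $\zeta,R,S$. The measure $\rho$ is the one generated by $\phi$.

**Theorem 5.** Suppose that Assumptions 1 and 3 hold. Suppose also that, for some constant $\phi_0\in(0,S)$, the operator norm of $I-h\phi_0L$ on $\Delta^\perp$ is less than $\zeta$. Then:

(i) $\mathcal R_T\ge cT^{-p}$ for all $T\ge1$;

(ii) $\limsup_{T\to\infty}T^{1/2+\eta}\,\mathcal R_T=\infty$ for every $\eta>0$.

The condition on $\phi_0$ says that the class contains a linear network in its interior. By Theorems 4 and 5, the exponent $\min\{p,1/2\}$ is optimal for all $s>0$ and $\alpha\in(0,2)$. The bounds match up to constants when $p<1/2$, and when $p=1/2$ and $s\le1$. In particular, for Lipschitz couplings and uniform noise,

$$cT^{-1/2}\le\mathcal R_T\le CT^{-1/2}.$$

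**Remark 1.** With equispaced design, the exponent $p$ remains attainable above $1/2$ [14]. The ceiling in (ii) comes from distances with stationary probability of order $1/T$, which the trajectory may never visit.

## VI. Learning Procedure

Suppose that $\mathcal W=[-\omega_0,\omega_0]^{nd}$ and $\phi\in\mathcal H$. Then neither $\omega_0$ nor $\alpha$ has to be known. Consider the problem

$$\underset{\psi\in\mathcal H}{\text{minimize}}\ \ \max_{t<T}\|v_t-F_\psi(x_t)\|_\infty.\tag{11}$$

The objective is at most $\omega_0$ at $\phi$. Every solution therefore has $\mathcal J_T=0$, and Theorems 3 and 4 apply to it.

For $\mathcal H=\mathcal K^1$, problem (11) is a linear program. Let $r_1<r_2<\cdots$ be the observed edge lengths, of which there are at most $N_eT$. The residuals are affine in the values $\psi_l=\psi(r_l)$. With one additional variable $S_1\in[0,S]$, the constraints are

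$$|\psi_l|\le S_1,\qquad|\psi_{l+1}-\psi_l|\le(S-S_1)(r_{l+1}-r_l).$$

Linear interpolation, extended by constants at both ends, turns a solution into an element of $\mathcal K^1$.

## VII. Conclusions

For contractive networks whose bounded noise has connected support, coercivity follows from the dynamics. With uniform noise, one trajectory determines a Lipschitz coupling at the exact rate $T^{-1/2}$.

Three questions remain open. Our constants are not optimized and may grow very quickly with the size of the network. A factor $\sqrt{\log T}$ remains when $p=1/2$ and $s>1$. For $p>1/2$, we have determined the exponent but not the exact order of the risk.

## References

[1] A. Amini, Q. Sun, N. Motee, "Learning nonlinear couplings in network of agents from a single sample trajectory," arXiv:2211.11069.

[2] F. Lu, M. Zhong, S. Tang, M. Maggioni, "Nonparametric inference of interaction laws in systems of agents from trajectory data," *Proc. Natl. Acad. Sci.* 116, 2019.

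[3] F. Lu, M. Maggioni, S. Tang, "Learning interaction kernels in stochastic systems of interacting particles from multiple trajectories," arXiv:2007.15174.

[4] X. Wang, I. Seroussi, F. Lu, "Optimal minimax rate of learning nonlocal interaction kernels," arXiv:2311.16852.

[5] Z. Li, F. Lu, M. Maggioni, S. Tang, C. Zhang, "On the identifiability of interaction functions in systems of interacting particles," arXiv:1912.11965.

[6] Z. Li, F. Lu, "On the coercivity condition in the learning of interacting particle systems," arXiv:2011.10480.

[7] I. Ziemann, H. Sandberg, N. Matni, "Single trajectory nonparametric learning of nonlinear dynamics," arXiv:2202.08311.

[8] I. Ziemann, S. Tu, "Learning with little mixing," arXiv:2206.08269.

[9] O. Kachaiev, S. Villa, L. Rosasco, "Learning ergodic dynamical systems from a finite trajectory," arXiv:2607.22399.

[10] M. Milanese, C. Novara, "Set membership identification of nonlinear systems," *Automatica* 40, 2004.

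[11] Y. Li, J. Yu, L. Conger, T. Kargin, A. Wierman, "Learning the uncertainty sets of linear control systems via set membership: A non-asymptotic analysis," *ICML*, 2024.

[12] X. Zeng, J. Yu, N. Ozay, "System identification under bounded noise: Optimal rates beyond least squares," arXiv:2503.16817.

[13] N. Musavi, Z. Guo, G. E. Dullerud, Y. Li, "Finite sample identification of analytic nonlinear systems," arXiv:2608.29908.

[14] M. Jirak, A. Meister, M. Reiß, "Adaptive function estimation in nonparametric regression with one-sided errors," *Ann. Statist.* 42, 2014.

[15] Y. Baraud, L. Birgé, M. Sart, "A new method for estimation and model selection: ρ-estimation," arXiv:1403.6057.

[16] J. W. Huang, S. Roberts, J.-P. Calliess, "Lipschitz interpolation: Non-parametric convergence under bounded stochastic noise," arXiv:2310.07039.

[17] I. Doron-Arad, I. Mehalel, E. Mossel, "Online realizable regression and applications for ReLU networks," arXiv:2602.19172.

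[18] P. Dewasurendra, "Multiscale reward hedging from correct demonstrations," arXiv:2608.06825.

[19] M. Blum, M. Luby, R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. Syst. Sci.* 47, 1993.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[21] S. P. Meyn, R. L. Tweedie, *Markov Chains and Stochastic Stability*, Springer, 1993.

[22] A. W. van der Vaart, J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

## Appendix A. Related Theorems

**Theorem 6** (Doeblin; see [21, Chapter 16]). Suppose that a Markov kernel satisfies $P^{N_0}(x,\cdot)\ge\beta\nu$ for all $x$, where $\beta>0$ and $\nu$ is a probability measure. Then it has a unique invariant law, and (7) holds.

**Theorem 7** (Kolmogorov–Tikhomirov; see [22, Theorem 2.7.1]). For $\mathcal H=\mathcal K^s$, we have $\log\mathcal N(\lambda)\le C\lambda^{-1/s}$ for all $\lambda>0$.

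**Lemma 2** (Hoeffding). If $\mathbb EX=0$ and $|X|\le M$, then $\mathbb Ee^{\theta X}\le e^{\theta^2M^2/2}$ for all real $\theta$.

## Appendix B. Proofs

By lower semicontinuity, we can fix $b>0$ such that $\mathfrak g$ is bounded away from zero on the closed ball $B(0,b)$. We also fix $N\ge1$ with $\zeta^NR\le hb/8$.

### Verification of Example 1

Let $w$ be uniform on the convex body $\mathcal W$, which has diameter $D$ and contains the ball of radius $b$ about zero. The $\eta$-neighborhood of $\mathcal W$ lies in $(1+\eta/b)\mathcal W$. For $\eta\le2D$, its part outside $\mathcal W$ therefore has relative volume at most $C\eta$. The integral in (5) equals $2\mathbb P\{w+u\notin\mathcal W\}$, so (5) follows.

Let $\|u\|\le2D$. Translation by $u$ moves at least a fraction $\|u\|/(2D)$ of each chord parallel to $u$ out of $\mathcal W$. The probability in (4) is thus at least $\|u\|/(2D)-C\kappa\|u\|$, which suffices for small $\kappa$. If $\|u\|>2D$, the distance in (4) is always at least $\|u\|/2$.

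For the second law, let $u_l$ be a coordinate of $u$ of largest modulus. With probability at least $c\min\{1,|u_l|^\alpha\}$, the corresponding noise coordinate is within $|u_l|/2$ of the endpoint toward which $u_l$ points. This gives (4).

Squared Hellinger distance is subadditive over products, so it is enough to check (5) in one dimension and for small $|u|$. Points within $2|u|$ of an endpoint contribute $O(|u|^\alpha)$. By the mean value theorem, the others contribute at most $Cu^2\int_{|u|}^{\omega_0}y^{\alpha-3}dy=O(|u|^\alpha)$. ∎

### Proof of Proposition 1

With probability at least $c$, the first $N$ noise vectors have norm at most $(1-\zeta)b/8$. On this event,

$$\|\Pi x_N+hF_\phi(x_N)\|\le\|\Pi x_N\|\le\zeta^NR/2+hb/8\le hb/4.$$

The density of $\Pi w_N$ is bounded below on the ball of radius $b/2$ in $\Delta^\perp$, as one sees by integrating $\mathfrak g_n$ over the ball of radius $b/2$ in $\Delta$. Hence the law of $\Pi x_{N+1}$ dominates a multiple of the uniform law on the ball of radius $hb/4$. Theorem 6 applies with $N_0=N+1$, and $\pi=\pi P^{N_0}\ge\beta\nu$. ∎

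### Proof of Theorem 1

Fix an edge $\{i,j\}$ and put $G(z)=\psi(\|z\|)z$. We will write the force along this edge as a finite combination of total forces, each evaluated at a random configuration whose law is at most $C\pi$.

*Step 1: isolating the edge.* For $y\in\mathcal X$ and a noise array $U\in W^{nN}$, let $\Phi(y,U)\in\mathcal X$ be the projected state after $N$ steps. Let $U[u]$ be the array in which the last noise input of agent $j$ is replaced by $u\in W$. Let $z(y,U)$ be the position of $j$ relative to $i$ in $\Phi(y,U[0])$.

Changing $u$ moves only agent $j$ relative to agent $i$. Therefore, with $z=z(y,U)$,

$$k_{ij}\big[G(z+hu)-G(z+hu')\big]=\big(F_\psi(\Phi(y,U[u]))\big)_i-\big(F_\psi(\Phi(y,U[u']))\big)_i.\tag{12}$$

By contraction, $\|z(y,0)\|\le\zeta^NR\le hb/8$. By uniform continuity, there is $\eta>0$ such that $\|z(y,U)-z(y,U')\|\le hb/8$ whenever corresponding entries of $U$ and $U'$ are within distance $\eta$. The choice of $\eta$ depends on $\phi$ only through $S$ and its modulus of continuity.

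*Step 2: moving the noise to zero.* Choose a finite $\eta/3$-net $\mathcal A$ of $W$ with $0\in\mathcal A\subset\{\mathfrak g>0\}$, and put $J=|\mathcal A|$. Join two points of $\mathcal A$ when their distance is at most $\eta$. The resulting graph is connected, since otherwise the closed $\eta/3$-neighborhoods of its components would disconnect $W$.

We can therefore assign measurably to each $w\in W$ a sequence $a_1(w),\dots,a_J(w)=0$ in $\mathcal A$, with $\|w-a_1(w)\|\le\eta/3$ and steps of length at most $\eta$.

Choose $\eta'\in(0,\eta/3]$ such that $\mathfrak g$ is bounded away from zero on the $\eta'$-neighborhood of $\mathcal A$. Let $w\sim\mathfrak g$, let $\xi$ be independent and uniform on $B(0,\eta')$, and set

$$w^{(0)}=w,\qquad w^{(k)}=a_k(w)+\xi\quad(1\le k\le J).$$

For $k\ge1$, the density of $w^{(k)}$ is bounded and supported where $\mathfrak g$ is bounded below, so it is at most $C\mathfrak g$. Consecutive terms are within distance $\eta$, and $\|w^{(J)}\|\le\eta$.

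Apply this construction independently to all $nN$ entries to obtain arrays $U^{(0)},\dots,U^{(J)}$. Take an independent $Y\sim\pi$ and put $z_k=z(Y,U^{(k)})$. By Step 1,

$$\|z_{k+1}-z_k\|\le hb/8,\qquad\|z_J\|\le hb/4.\tag{13}$$

*Step 3: telescoping.* The configuration $X=\Phi(Y,U^{(0)})$ has law $\pi$. Moreover, $X^j-X^i=z_0+hw$, where $w$ is the last input of agent $j$ in $U^{(0)}$. Let $\theta$ be uniform on $B(0,b/2)$ and independent of everything else. Since $G$ is odd,

$$\begin{aligned}G(z_0+hw)={}&\big[G(z_0+hw)-G(z_0+h\theta)\big]+\sum_{k=0}^{J-1}\big[G(z_k+h\theta)-G(z_{k+1}+h\theta)\big]\\&+\tfrac12\big[G(z_J+h\theta)-G(-z_J-h\theta)\big].\end{aligned}$$

Each bracket has the form (12), with $y=Y$ and $U=U^{(k)}$ for some $k$. One of the resulting configurations is $X$. In the others, the inserted input is

$$\theta,\qquad\theta+(z_{k+1}-z_k)/h,\qquad\text{or}\qquad-\theta-2z_J/h.$$

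Conditionally on $Y$ and all the arrays, each of these inputs is uniform on a ball of radius $b/2$. By (13), that ball lies in $B(0,b)$, so the conditional density is at most $C\mathfrak g$.

It follows that the joint law of $(Y,U^{(k)}[u])$ is at most $C$ times the law of $(Y,U^{(0)})$. Its image under $\Phi$ is then at most $C\pi$. We have obtained configurations $X_1,\dots,X_{2J+4}$, each with law at most $C\pi$, such that

$$k_{ij}\|G(X^j-X^i)\|\le\sum_{l=1}^{2J+4}\|F_\psi(X_l)\|.$$

A union bound and an average over the edges give (8). Integrating (8) against $2\lambda\,d\lambda$ gives the left inequality in (9). The right inequality follows from (3). ∎

### Proof of Lemma 1

Put $\tau=N_0/\beta\ge1$. By (7), $|\mathbb E_x\Sigma_m-m\bar f|\le\tau$ for every $m$ and every initial state $x$. Suppose first that $\bar f>0$, and take $m=\lceil2\tau/\bar f\rceil$. Then $\tau\le\mathbb E_x\Sigma_m\le4\tau$.

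Write $f_t=f(\Pi x_t,w_t)$. Given the history up to and including $w_t$, the expectation of $f_t+\dots+f_{m-1}$ is at most $1+4\tau\le5\tau$. Successive conditioning yields

$$\mathbb E_x\Sigma_m^k\le k!\sum_{t_1\le\dots\le t_k<m}\mathbb E_x[f_{t_1}\cdots f_{t_k}]\le k!\,(5\tau)^k.$$

With $\theta=1/(50\tau)$, we obtain

$$\mathbb E_xe^{\theta\Sigma_m}\le\tfrac{10}9\le e^{1/9},\qquad\mathbb E_xe^{-\theta\Sigma_m}\le1-\theta\tau+25\theta^2\tau^2\le e^{-1/100}.$$

The first $T$ times contain at least $T\bar f/(3\tau)-1$ complete blocks of length $m$, and they are covered by at most $T\bar f/(2\tau)+1$ such blocks. By the Markov property,

$$\mathbb Ee^{-\theta\Sigma_T}\le\exp\Big(\frac1{100}-\frac{T\bar f}{300\tau}\Big),\qquad\mathbb Ee^{\theta\Sigma_T}\le\exp\Big(\frac19+\frac{T\bar f}{18\tau}\Big).$$

Markov's inequality proves both claims. If $\bar f=0$, the first claim is trivial, and the second follows from the same moment bound with $m=T$. ∎

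### Proof of Theorem 2

Fix $\psi\in\mathcal H$, and put $u_t=F_{\phi-\psi}(x_t)$ and $V=\sum_{t<T}\|u_t\|^2$. Then

$$T\big(\mathcal E_T(\psi)-\mathcal E_T(\phi)\big)=V+2\sum_{t<T}\langle u_t,w_t\rangle.$$

Conditional application of Lemma 2 shows that $\exp(\theta\sum_t\langle u_t,w_t\rangle-\theta^2\omega^2V/2)$ has mean at most one. Taking $\theta=\pm1/(2\omega^2)$ gives

$$\Big|\sum_{t<T}\langle u_t,w_t\rangle\Big|\le V/4+2\omega^2y$$

with probability at least $1-2e^{-y}$. Apply Lemma 1 to $\|F_{\phi-\psi}\|^2/(2\Gamma S)^2$ and use (9). With probability at least $1-4e^{-y}$,

$$c\|\psi-\phi\|_\rho^2-\frac{C(y+1)}T\le\mathcal E_T(\psi)-\mathcal E_T(\phi)\le C\|\psi-\phi\|_\rho^2+\frac{C(y+1)}T.\tag{14}$$

For $y=\log(4\mathcal N(\epsilon)/\delta)$, these bounds hold on a whole smallest $\epsilon$-net with probability at least $1-\delta$. Comparing the minimizer over the net with the net point closest to $\phi$ in $\|\cdot\|_\rho$ proves the second statement.

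Both $\mathcal E_T(\psi)$ and $\|\psi-\phi\|_\rho^2$ are $C$-Lipschitz on $\mathcal H$ in the supremum norm. Thus (14) extends to all of $\mathcal H$ with an additional error $C\epsilon$, which proves the first statement. ∎

### Proof of Theorem 3

We use the following elementary inequality. If $\lambda_k=\lambda_0q^k$ with $0<q<1$, and $0\le Z\le A\lambda_0$, then

$$Z^2\le A^2\lambda_K^2+A^2q^{-2}\sum_{k=0}^K\lambda_k^2\,\mathbf 1\{Z>A\lambda_k\}.\tag{15}$$

To see this, consider the smallest $k\le K$ with $Z>A\lambda_k$, if there is one.

Take $\lambda_k=2S\,2^{-k}$, and let $K$ be the largest index with $\lambda_K\ge2\epsilon$. For $\psi'$ in a smallest $\lambda_k$-net, consider

$$f(x,w)=\mathbf 1\{\operatorname{dist}(w+F_{\phi-\psi'}(x),\mathcal W)>2\Gamma\lambda_k\}.$$

By (4),

$$\bar f\ge c\lambda_k^\alpha\,\pi\{\|F_{\phi-\psi'}\|>2\Gamma\lambda_k/\kappa\}.$$

Apply the first inequality of Lemma 1 with $y_k=\log\mathcal N(\lambda_k)+\log(2/\delta)+k+1$. With probability at least $1-\delta/2$, it holds for all $k\le K$ and all net points.

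Every $\psi\in\mathcal H$ has a net point $\psi'$ with $\|F_{\psi-\psi'}\|\le\Gamma\lambda_k$ on $\mathcal X$. Distance to $\mathcal W$ is 1-Lipschitz, so for all $\psi\in\mathcal H$ and $k\le K$,

$$c\lambda_k^\alpha\,\pi\{\|F_{\phi-\psi}\|>3\Gamma\lambda_k/\kappa\}\le\frac6T\sum_{t<T}\mathbf 1\{D_t(\psi)>\Gamma\lambda_k\}+\frac{Cy_k}T.$$

Multiply by $\lambda_k^{2-\alpha}$ and sum over $k$. Since $\alpha<2$, we have $\sum_k\lambda_k^{2-\alpha}\mathbf 1\{D>\Gamma\lambda_k\}\le CD^{2-\alpha}$ for every $D\ge0$. By (15) and (9),

$$\|\psi-\phi\|_\rho^2\le C\Big(\mathcal J_T(\psi)+\epsilon^2+\frac1T\sum_{k\le K}\lambda_k^{2-\alpha}y_k\Big)\quad\text{for all }\psi\in\mathcal H.\tag{16}$$

Monotonicity of $\mathcal N$ on the intervals $[\lambda_k/2,\lambda_k]$ gives

$$\sum_{k\le K}\lambda_k^{2-\alpha}y_k\le C\int_\epsilon^{2S}\lambda^{1-\alpha}\log\mathcal N(\lambda)\,d\lambda+C\log(2/\delta).$$

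It remains to bound $\mathcal J_T(\hat\phi_T)$. Since $\operatorname{dist}(w_t+u,\mathcal W)\le\|u\|$, inequality (6) implies

$$\mathbb E\operatorname{dist}(w_t+u,\mathcal W)^{2-\alpha}\le\|u\|^2/\kappa.$$

Let $\psi^*$ minimize $\|\psi-\phi\|_\rho$ over $\mathcal H$. Apply the second inequality of Lemma 1 to $[\operatorname{dist}(w+F_{\phi-\psi^*}(x),\mathcal W)/(2\Gamma S)]^{2-\alpha}$, and use (9). With probability at least $1-\delta/2$,

$$\mathcal J_T(\hat\phi_T)\le\mathcal J_T(\psi^*)\le C\|\psi^*-\phi\|_\rho^2+C\log(2/\delta)/T.$$

Substitution in (16) proves (10). ∎

### Proof of Theorem 4

Take $\epsilon=ST^{-p}$ in (10). By Theorem 7, the integral is at most $C\int_\epsilon^{2S}\lambda^{1-\alpha-1/s}d\lambda$. This is $O(T\epsilon^2)$ if $p<1/2$, $O(1)$ if $p>1/2$, and $O(\log(2T))$ if $p=1/2$. Integrating the resulting tail bounds proves every case except $p=1/2$ with $s\le1$. We now treat that case, in which $2-\alpha=1/s$.

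*Step 1: a weighted union bound.* Put $f(r)=r(\phi-\hat\phi_T)(r)$. Then $f(0)=0$ and $|f(r)-f(r')|\le M|r-r'|^s$, where $M=2S(R+R^{1-s})$.

For $k\ge0$, divide $[0,R)$ into $2^k$ half-open intervals of equal length, and let $\lambda_k=M(R2^{-k})^s$. Fix $\gamma\in(0,1]$, to be chosen later; the constants below do not depend on it. For an interval $B$ of level $k$, put

$$y_B=\gamma T\lambda_k^\alpha\rho(B).$$

Call $B$ *heavy* if $y_B\ge1$, and *light* otherwise.

Let $a=(a_B)$ be an integer vector indexed by the heavy intervals of level $k$, and define $\ell(a)=\sum_By_B|a_B|$. Then

$$\sum_ae^{-\ell(a)}=\prod_{B\text{ heavy}}\Big(1+\frac2{e^{y_B}-1}\Big)\le e^{Z_k},\qquad Z_k=\sum_{B\text{ heavy}}\frac2{y_B}.$$

Set $\psi_a(r)=\lambda_ka_B/r$ for $r>0$ in a heavy interval $B$, and $\psi_a=0$ elsewhere. Let $E_{k,a}$ be the set of pairs $(x,w)$ such that all edge lengths of $x$ lie in heavy intervals and

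$$\operatorname{dist}(w+F_{\psi_a}(x),\mathcal W)>2\Lambda\lambda_k.$$

These sets are deterministic. Apply Lemma 1 to their indicators, with $y=\ell(a)+Z_k+k+1+\log(1/\delta)$. The failure probabilities sum to at most $\delta$. Thus, with probability at least $1-\delta$, every $E_{k,a}$ that contains no sample $(\Pi x_t,w_t)$ has stationary probability at most

$$\frac CT\big(\ell(a)+Z_k+k+\log(2/\delta)\big).\tag{17}$$

*Step 2: rounding the error.* For each heavy $B$, take a point of its closure at which $|f|$ is smallest. Let $a_B$ be the value of $f/\lambda_k$ at that point, rounded toward zero. On $B$ we have

$$|f-\lambda_ka_B|\le2\lambda_k,\qquad\lambda_k|a_B|\le|f|\,\mathbf 1\{|f|\ge\lambda_k\}.\tag{18}$$

By (3), $\|F_{\psi_a}(x)-F_{\phi-\hat\phi_T}(x)\|\le2\Lambda\lambda_k$ whenever all edge lengths of $x$ lie in heavy intervals. Since $\phi\in\mathcal H$, we have $D_t(\hat\phi_T)=0$ for every $t$. Hence $E_{k,a}$ contains no sample, and (17) applies.

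On the other hand, (4) shows that the stationary probability of $E_{k,a}$ is at least

$$c\lambda_k^\alpha\Big(\pi\{\|F_{\phi-\hat\phi_T}\|>4\Lambda\lambda_k/\kappa\}-N_e\sum_{B\text{ light}}\rho(B)\Big).$$

Combining the two bounds gives

$$\lambda_k^2\,\pi\{\|F_{\phi-\hat\phi_T}\|>4\Lambda\lambda_k/\kappa\}\le\frac{C\lambda_k^{2-\alpha}}T\Big(\ell(a)+\frac1\gamma\sum_B\min\{y_B,y_B^{-1}\}+k+\log\frac2\delta\Big),\tag{19}$$

where the sum runs over all intervals of level $k$, and the minimum is zero if $y_B=0$.

*Step 3: summing over levels.* By (18),

$$\frac{\lambda_k^{2-\alpha}\ell(a)}T\le\gamma\lambda_k\int|f|\,\mathbf 1\{|f|\ge\lambda_k\}\,d\rho.$$

The sum of these terms over $k$ is at most $C\gamma\int f^2d\rho=C\gamma\|\hat\phi_T-\phi\|_\rho^2$.

Next, let $y_k(r)=y_B$ for the interval $B$ of level $k$ that contains $r$. The intervals are nested, so $y_{k+1}(r)\le2^{-s\alpha}y_k(r)$. Consequently, for every $r$,

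$$\sum_{k\ge0}\min\{y_k(r),y_k(r)^{-1}\}\le\frac2{1-2^{-s\alpha}}.$$

Since $\lambda_k^{2-\alpha}=M^{1/s}|B|$, it follows that

$$\sum_k\lambda_k^{2-\alpha}\sum_B\min\{y_B,y_B^{-1}\}=M^{1/s}\int_0^R\sum_k\min\{y_k(r),y_k(r)^{-1}\}\,dr\le C.$$

Finally, $\|F_{\phi-\hat\phi_T}\|\le\Lambda\lambda_0$. Sum (19) over $k$, and use (15) with $K\to\infty$ together with (9). This gives

$$\|\hat\phi_T-\phi\|_\rho^2\le C_1\gamma\|\hat\phi_T-\phi\|_\rho^2+\frac CT\Big(\frac1\gamma+\log\frac2\delta\Big).$$

Choose $\gamma=\min\{1,1/(2C_1)\}$. Then $\|\hat\phi_T-\phi\|_\rho^2\le C\log(2/\delta)/T$ with probability at least $1-\delta$. Integrating this tail bound completes the proof. ∎

### Proof of Theorem 5(i)

Call $\phi\in\mathcal K^s$ admissible if it satisfies the contraction condition of Assumption 2. By (3), $\|F_\psi(x)\|\le2\Lambda\|\psi\|_\infty\|x\|$. Hence all perturbations of $\phi_0$ with sufficiently small Hölder norm are admissible.

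Under $\nu$, each edge vector has a density that is bounded below near zero. Since $\pi\ge\beta\nu$, there is a fixed compact interval $I\subset(0,R)$ on which every admissible $\rho$ dominates $c$ times Lebesgue measure. Thus $\|\psi\|_\rho\ge c\|\psi\|_{L^1(I)}$.

Split $I$ into $Q=\lceil T^{1/(\alpha s+1)}\rceil$ equal intervals $I_k$. Let $\chi_k$ be a rescaled copy, supported inside $I_k$, of a fixed nonzero smooth bump with values in $[0,1]$. For small $c_0>0$, the functions

$$\phi_\sigma=\phi_0+\epsilon\sum_k\sigma_k\chi_k,\qquad\sigma\in\{0,1\}^Q,\quad\epsilon=c_0Q^{-s},$$

are admissible. Start all of these networks at zero.

Fix $\sigma$, and let $\sigma^k$ be obtained by flipping its $k$th entry. Let $H_{t,k}$ be the squared Hellinger distance, normalized as in (5), between the conditional laws of $v_t$ under $\sigma$ and $\sigma^k$. It vanishes unless an edge length of $x_t$ lies inside $I_k$, and it is at most $C\epsilon^\alpha$. For small $c_0$, therefore,

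$$\sum_k\mathbb E_\sigma\sum_{t<T}H_{t,k}\le CN_eT\epsilon^\alpha\le Q/100.$$

At least half of the indices $k$ thus satisfy $\mathbb E_\sigma\sum_tH_{t,k}\le1/50$. Fix such an index.

Let $1+\xi_t$ be the square root of the conditional likelihood ratio of $\sigma^k$ to $\sigma$ at $v_t$. Under $\mathbb P_\sigma$, the variable $\xi_t$ has conditional mean $-H_{t,k}/2$ and conditional second moment at most $H_{t,k}$. By orthogonality of martingale increments,

$$\mathbb E_\sigma\sum_t\xi_t^2\le\frac1{50},\qquad\mathbb E_\sigma\Big|\sum_t\xi_t\Big|\le\frac1{\sqrt{50}}+\frac1{100}.$$

With probability at least $1/2$, we then have both $\sum_t\xi_t^2\le1/4$ and $|\sum_t\xi_t|\le1/2$. Since $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$, the likelihood ratio of the trajectory is at least $e^{-3/2}$ on this event. Hence

$$\int\min\{d\mathbb P_\sigma,d\mathbb P_{\sigma^k}\}\ge e^{-3/2}/2.$$

For any estimator $\tilde\phi$, the triangle inequality now gives

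$$\mathbb E_\sigma\|\tilde\phi-\phi_\sigma\|_{L^1(I_k)}+\mathbb E_{\sigma^k}\|\tilde\phi-\phi_{\sigma^k}\|_{L^1(I_k)}\ge c\epsilon/Q.$$

Summing over these indices and averaging over $\sigma$ yields $\mathcal R_T\ge c\epsilon\ge cT^{-p}$. ∎

### Proof of Theorem 5(ii)

After a small change of $\phi_0$, we may assume that $A=I-h\phi_0L$ is invertible on $\Delta^\perp$. The invariant law $\pi_0$ of this linear network is the law of

$$x=\sum_{k\ge0}hA^k\Pi w_k.$$

Since the graph is connected, $Z(x)=\max_er^e(x)$ is a norm on $\Delta^\perp$. Let $Z^*\in(0,R)$ be its maximum on the support of $\pi_0$. Put $q(r)=\pi_0\{Z>r\}$, which is positive for $r<Z^*$.

*Step 1: for every $m$, $q(Z^*-u)=O(u^m)$ as $u\downarrow0$.* Choose $O(u^{-nd})$ linear functionals of dual norm one such that each $x\in\mathcal X$ satisfies $\ell(x)\ge Z(x)-u$ for one of them. For such a functional, put $M_k=\max_{w\in\mathcal W}\ell(hA^k\Pi w)$. The sum $\sum_kM_k$ is the maximum of $\ell$ on the support of $\pi_0$, so it is at most $Z^*$. Therefore $\ell(x)>Z^*-2u$ implies

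$$\ell(hA^k\Pi w_k)>M_k-2u\quad\text{for every }k.$$

The functional $w\mapsto\ell(hA^k\Pi w)$ has norm at least some $c_k>0$ that does not depend on $\ell$. On the $k$th of these events, a fixed shift of length $2u/c_k$ moves $w_k$ out of $\mathcal W$. By (6), that event has probability at most $C_ku^\alpha$. Independence of the first $m'$ events and a union bound give $q(Z^*-u)=O(u^{m'\alpha-nd})$, and $m'$ is arbitrary.

*Step 2: choosing a threshold.* Fix $\eta\in(0,1)$. We claim that there are $r<Z^*$, arbitrarily close to $Z^*$, with

$$q\big(r+q(r)^{2\eta}\big)\ge\big(1-q(r)^\eta\big)q(r).\tag{20}$$

Suppose not. Start from any $r_0<Z^*$ sufficiently close to $Z^*$, put $q_l=q(r_l)$, and set $r_{l+1}=r_l+q_l^{2\eta}$ as long as $r_l<Z^*$. Then $q_{l+1}\le(1-q_l^\eta)q_l$, so $q_l$ reaches or tends to zero. Hence $\sup_lr_l\ge Z^*$. Also, $(1-y)^\eta\le1-\eta y$ gives

$$q_l^\eta-q_{l+1}^\eta\ge\eta q_l^{2\eta}=\eta(r_{l+1}-r_l).$$

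Summation yields $q(r_0)^\eta\ge\eta(Z^*-r_0)$, which contradicts Step 1 as $r_0\uparrow Z^*$.

*Step 3: two hypotheses.* Take $r$ satisfying (20), and write $q=q(r)$, $u=q^{2\eta}$ and $T=\lfloor1/(2q)\rfloor$. Let $\chi$ be smooth, equal to zero on $(-\infty,0]$ and equal to one on $[1,\infty)$. For a small fixed $c_0>0$, the coupling

$$\phi_1=\phi_0+c_0u^s\chi\big((\cdot-r)/u\big)$$

is admissible. Denote its invariant law by $\pi_1$, and the two transition kernels by $P_0$ and $P_1$. The two dynamics agree on $\{Z\le r\}$. Started from a common state with law $\pi_0$ and driven by the same noise, they produce identical data with probability at least $1-Tq\ge1/2$.

The two errors are measured in different norms, so we construct a common lower bound for $\pi_0$ and $\pi_1$. Choose $K\le C\log(1/q)$ such that the right side of (7) is at most $q/2$ at time $K$. Start the chain from $\nu$, and let $t_*$ be the first time at which $Z>r$. The law of $t_*$ and of the state at that time is the same under both couplings, and $\mathbb P\{t_*\le K\}\ge q/2$. Define

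$$\mu(\cdot)=\frac\beta{K+1}\,\mathbb P\{t_*\le K,\ \Pi x_{t_*}\in\cdot\}.$$

For $j=0,1$ and every $t$, we have $\pi_j=\pi_jP_j^t\ge\beta\nu P_j^t$. Averaging over $0\le t\le K$ shows that $\pi_j\ge\mu$.

The measure $\mu$ has mass at least $\beta q/(2K+2)$ and is carried by $\{Z>r\}$. By (20) and $\mu\le\pi_0$, we have $\mu\{r<Z\le r+u\}\le q^{1+\eta}$. For small $q$, it follows that

$$\mu\{Z>r+u\}\ge cq/\log(1/q).$$

The seminorm defined by $\|\psi\|_\mu^2=N_e^{-1}\sum_e\int|r^e\psi(r^e)|^2d\mu$ is dominated by both error norms. The triangle inequality on the event of identical data gives

$$\mathcal R_T\ge\tfrac14\|\phi_1-\phi_0\|_\mu\ge c\,u^s\sqrt{\frac q{\log(1/q)}}\ge\frac{c\,T^{-1/2-2s\eta}}{\sqrt{\log T}}.$$

By Steps 1 and 2, this holds for arbitrarily large $T$. Since $\eta\in(0,1)$ was arbitrary, (ii) follows. ∎
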